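# POISSON AND GAUSSIAN LIMITS OF LOCAL EMPIRICAL PROCESSES AT A TYPICAL POINT

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a density $f$ on $\mathbb R^d$ is magnified around a point $x$, with a separate bandwidth for each coordinate. The Poisson or Gaussian limit of the resulting local empirical process is governed by a measure $\mu$. We ask which $\mu$ can occur at a typical point $x$. The bandwidths are arbitrary null sequences and may depend on $x$. Convergence is required along all $n$, with a nondecreasing local sample size $k_n=o(n)$.

In the plane, $\mu$ is a multiple of Lebesgue measure for every density. In dimension $d\ge3$ the same holds if $f(\log^+f)^{d-2}$ is integrable. This is one logarithm less than the Jessen–Marcinkiewicz–Zygmund condition, and it is optimal. For each $d\ge 3$ there is even a single density for which every Radon measure is a vague limit at almost every point. The positive results rest on a maximal inequality: in the plane, the maximal operator over rectangles of a given area is of weak type $(1,1)$ on average over the area.

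Mathematics Subject Classification (2020): 60F17, 60G55, 62G30, 42B25, 28A15.

Running head: Local limits at typical points.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$, $d\ge2$, with law $P$ and density $f$ with respect to Lebesgue measure $\lambda$. Fix a point $x$ and *bandwidths* $a_n\in(0,\infty)^d$ with $a_n\to0$. Vector operations are coordinatewise. Let $k_n>0$ be such that $r_n:=n/k_n\to\infty$, and put

$$N_n(A)=\sum_{i=1}^n1_{x+a_nA}(X_i),\qquad \mu_n(A)=r_nP(x+a_nA).\tag{1.1}$$

The local empirical process at $x$ is

$$v_n(A)=k_n^{1/2}\bigl(N_n(A)/k_n-\mu_n(A)\bigr).\tag{1.2}$$

Processes of this kind are studied in Deheuvels and Mason (1994) and U. Einmahl and Mason (1997). In Einmahl (1995, Corollaries 2.2 and 3.2), weighted versions of $v_n$ are approximated in terms of a limit $\mu$ of $\mu_n$. For $k_n=1$ the approximating process is a centered Poisson process with mean measure $\mu$. For $k_n\to\infty$ it is the Wiener process $W_\mu$, with covariance $\mu(A\cap A')$.

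Those corollaries leave $\mu$ unspecified, and they allow the shape of the window to change arbitrarily from one $n$ to the next. This raises the question of which measures can actually occur.

Call a Radon measure $\mu$ a *local limit at $x$* if, for some bandwidths, $\mu_n\to\mu$ vaguely as $n\to\infty$ through all integers. Call it *homogeneous* if $\mu=c\lambda$ for some $c\ge0$. Inhomogeneous limits are familiar at zeros, poles and jumps of $f$. We ask whether they can occur on a set of points of positive probability. Three known results bear on this.

(I) If the $d$ bandwidths remain comparable, Lebesgue's differentiation theorem makes the limit homogeneous at $P$-almost every point. For arbitrary measures and a fixed group of dilations, unique tangent measures are flat almost everywhere; see Preiss (1987) and Mattila (2005).

(II) For arbitrary bandwidths, the theorem of Jessen, Marcinkiewicz and Zygmund (1935) gives homogeneity when

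$$\int f(\log^+f)^{d-1}\,d\lambda<\infty.\tag{1.3}$$

As a condition for differentiation along rectangles, (1.3) is optimal (Saks (1935)). In particular, differentiation can fail almost everywhere for a planar density.

(III) Along subsequences of scales, a singular measure can have every nonzero Radon measure as a tangent measure at almost every point (O'Neil (1995)).

These results suggest that (1.3) is the right condition for our question as well. It is not. For nondecreasing $k_n$ we show that the optimal exponent is $d-2$. Thus no planar density has inhomogeneous local limits at typical points. In dimension three and higher, one density can have all Radon measures as local limits at almost every point.

Section 2 contains the positive results. They include an extension of two weighted limit theorems of Einmahl (1995) from the uniform distribution to all planar densities, along a large set of sample sizes. Section 3 contains the examples, and section 4 the proofs of the main results.

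## 2 Approximation with homogeneous processes

A *box* is a product of bounded intervals. For $h\ge0$ and $\kappa\in\mathbb N_0$ put

$$M_\kappa h(x)=\sup_R\,2^\kappa\int_Rh\,d\lambda,\tag{2.1}$$

where $R$ ranges over the open boxes that contain $x$, have sides at most 1 and satisfy $\lambda(R)\le2^{-\kappa}$.

**PROPOSITION 2.1.** *Let $d=2$. There is an absolute constant $C$ such that for all $h\ge0$, $u>0$ and $K\in\mathbb N$,*

$$\frac1K\sum_{\kappa<K}\lambda\{M_\kappa h>u\}\le\frac Cu\int h\,d\lambda.\tag{2.2}$$

The averaging is essential. If $h$ is close to a point mass, a single term can be of order $\kappa u^{-1}\int h\,d\lambda$.

We will use the conditions

(A.1) $\int f(\log(e+f))^{d-2}\,d\lambda<\infty$,

(A.2) $\sup_n r_{n+1}/r_n<\infty$.

The first always holds for $d=2$. The second holds if $k_n$ is nondecreasing. Write

$$\kappa_n=\lfloor\log_2r_n\rfloor,\qquad c_n=r_n\prod_{j=1}^da_{n,j}.$$

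The upper and lower densities of $\mathcal K\subset\mathbb N_0$ are the upper and lower limits of $K^{-1}\#(\mathcal K\cap[0,K))$.

**THEOREM 2.1.** *Assume (A.1). For $P$-almost every $x$ and every $\gamma>0$ there is a set $\mathcal K\subset\mathbb N_0$ of upper density at least $1-\gamma$ with the following property. For all $k_n$ and all bandwidths, along any subsequence on which $\kappa_n\in\mathcal K$ and $c_n$ is bounded,*

$$\sup_{B\subset[-T,T]^d}|\mu_n(B)-c_nf(x)\lambda(B)|\to0\quad\text{for all }T>0,\tag{2.3}$$

*the supremum being over Borel sets. If $d=2$, then $\mathcal K$ can be chosen such that also*

$$\sup_{\kappa\in\mathcal K}\ \max_{0\le s\le\kappa}\ (1+s)^{-2}M_{\kappa-s}f(x)<\infty.\tag{2.4}$$

**THEOREM 2.2.** *Assume (A.1). For $P$-almost every $x$ and every sequence $k_n$ satisfying (A.2), all local limits at $x$ are homogeneous.*

**COROLLARY 2.1** (cf. Corollaries 2.2 and 3.2 in Einmahl (1995)). *Assume (A.1) and (A.2). For $P$-almost every $x$, all bandwidths and all Radon measures $\mu$, each of the following implies that $\mu$ is homogeneous:*

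*(i) $k_n=1$ and $N_n$ converges in distribution to a Poisson process with mean measure $\mu$;*

*(ii) $k_n\to\infty$ and $v_n(A)\to_dW_\mu(A)$ for every box $A$.*

**COROLLARY 2.2** (cf. Corollaries 2.4 and 3.5 in Einmahl (1995)). *Let $d=2$, let $f$ be any density and let $\nu_1,\nu_2>\frac12$. For $P$-almost every $x$, with $\mathcal K$ as in Theorem 2.1, along any subsequence on which $\kappa_n\in\mathcal K$ and $c_nf(x)\to1$,*

$$\sup_{t\in[1,\infty)^2}\frac{|v_n([0,t])|}{t_1^{\nu_1}t_2^{\nu_2}}\to_d\sup_{t\in[1,\infty)^2}\frac{|Y([0,t])|}{t_1^{\nu_1}t_2^{\nu_2}}.\tag{2.5}$$

*Here $Y$ is a centered rate 1 Poisson process if $k_n=1$, and $Y=W_\lambda$ if $k_n\to\infty$.*

The corollaries use two standard facts.

**FACT 2.1** (Resnick (2007, Theorem 5.3); Reiss (1993, Theorem 3.2.3)). *Let $k_n=1$ and let $\mu$ be a Radon measure. Then $N_n$ converges in distribution to a Poisson process with mean measure $\mu$ if and only if $\mu_n\to\mu$ vaguely. If $\mu_n\to\mu$ in total variation on $[-T,T]^d$, the laws of the restricted processes converge in total variation.*

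**FACT 2.2** (Einmahl (1995, (4.34) with constant weight)). *If $k_n\to\infty$ and $\mu_n\to\mu$ uniformly over the boxes in $[-T,T]^d$, then $v_n\to_dW_\mu$ in the supremum norm over these boxes.*

**PROOF OF COROLLARY 2.1.** By Theorem 2.2 it suffices to show that $\mu_n\to\mu$ vaguely. In case (i) this is Fact 2.1.

In case (ii), let $\mu_n(A)\to c\in[0,\infty]$ along a subsequence. If $c=0$, then $v_n(A)\to0$ in probability. Otherwise $v_n(A)/\mu_n(A)^{1/2}$ is asymptotically standard normal. In both cases $c=\mu(A)$. Convergence on all boxes implies vague convergence. $\square$

**PROOF OF COROLLARY 2.2.** For the suprema over $[1,T]^2$ the statement follows from (2.3) and Facts 2.1 and 2.2. To treat the remainder, put

$$R_s=x+a_n\prod_{j=1}^2(-2^{s_j+1},2^{s_j+1}),\qquad s\in\mathbb N_0^2,\quad |s|=s_1+s_2.$$

Then $\lambda(R_s)\le2^{|s|+b-\kappa_n}$ for a fixed $b\in\mathbb N$. We claim that, with $C$ independent of $n$ and $s$,

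$$r_nP(R_s)\le C2^{|s|}(1+|s|)^2.$$

If both sides of $R_s$ are at most 1, this follows from (2.4) applied to $M_{(\kappa_n-|s|-b)^+}$. If one side exceeds 1, bound $P(R_s)$ by the marginal probability of the other side. This gives $P(R_s)\le C\lambda(R_s)$ whenever the Hardy–Littlewood maximal functions of the marginal densities are finite at $x_1$ and $x_2$, hence for almost every $x$.

By Theorem 2.14.1 of van der Vaart and Wellner (1996), the expected supremum of $|v_n([0,t])|$ over $2^{s_j}\le t_j<2^{s_j+1}$, $j=1,2$, is at most $C(r_nP(R_s))^{1/2}$. After weighting, this is at most $C(1+|s|)2^{|s|/2-\nu_1s_1-\nu_2s_2}$, which is summable in $s$. Now let $T\to\infty$. $\square$

**DISCUSSION OF THE RESULTS.** The set $\mathcal K$ depends only on $f$, $x$ and $\gamma$, so it serves all window shapes at once. Badly behaved windows may exist at infinitely many scales, as in Saks's example. Theorem 2.1 shows that they cannot exist at all scales, and an inhomogeneous limit would require them for all large $n$.

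## 3 Approximation with inhomogeneous processes

We now show that (A.1) is optimal.

**THEOREM 3.1.** *Let $d\ge3$ and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing.*

*(i) Suppose that $\omega(t)=o((\log t)^{d-2})$ as $t\to\infty$. There is a density $f$ on $[0,1]^d$ with $\int f\omega(f)\,d\lambda<\infty$ such that, for almost every $x\in[0,1]^d$ and every sequence $k_n=o(n)$, every product of a Radon measure on $\mathbb R^{d-1}$ with Lebesgue measure on $\mathbb R$ is a local limit at $x$.*

*(ii) Suppose that*

$$\sum_{L\ge2}L^{1-d}(\log L)\,\omega(2^L)<\infty.\tag{3.1}$$

*There is a density $f$ on $[0,1]^d$ with $\int f\omega(f)\,d\lambda<\infty$ such that, for almost every $x\in[0,1]^d$ and every sequence $k_n=o(n)$, every Radon measure on $\mathbb R^d$ is a local limit at $x$.*

Condition (3.1) holds for $\omega(t)=(\log(e+t))^\alpha$ with $0\le\alpha<d-2$.

**COROLLARY 3.1.** *Let $f$ and $x$ be as in Theorem 3.1(ii), and let $\mu$ be any Radon measure.*

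*(i) For suitable bandwidths, $N_n$ converges in distribution to a Poisson process with mean measure $\mu$.*

*(ii) Let $k_n\to\infty$ and $k_n/n\to0$, and suppose that $\mu$ charges no hyperplane $\{y_j=c\}$. For suitable bandwidths, $v_n\to_dW_\mu$ in the supremum norm over the boxes in $[-T,T]^d$, for every $T$.*

**PROOF OF COROLLARY 3.1.** Part (i) follows from Fact 2.1. In (ii), the assumption on $\mu$ makes vague convergence uniform over the boxes in $[-T,T]^d$, so Fact 2.2 applies. $\square$

**DISCUSSION OF THE RESULTS.** Condition (A.2) cannot be dropped from Theorem 2.2. For $d=3$, the proof of Theorem 3.1(i) produces a planar density and a sequence $r_n\to\infty$ for which every Radon measure on $\mathbb R^2$ is a local limit at almost every point.

The inhomogeneous limits are never attained in total variation, the mode of convergence behind the Poisson coupling in Einmahl (1995). Indeed, by Fact 4.1 below, at $P$-almost every $x$ the function $f(x+a_n\,\cdot)$ tends to $f(x)>0$ in measure on bounded sets. An $L^1$ limit of the densities $c_nf(x+a_n\,\cdot)$ is therefore constant.

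Part (ii) asks slightly more of $\omega$ than part (i). We do not determine the exact condition under which all Radon measures can occur.

## 4 Proofs of the main results

Unless indicated otherwise, $C$ denotes constants depending only on $d$. We use two classical results; see also de Guzmán (1975).

**FACT 4.1** (Jessen, Marcinkiewicz and Zygmund (1935)). *If $h$ is bounded and measurable, then for almost every $x$ we have $\lambda(R)^{-1}\int_R|h-h(x)|\,d\lambda\to0$ as the diameter of the box $R\ni x$ tends to 0.*

**FACT 4.2** (Fava (1972)). *The maximal operator $\mathcal M$ over all boxes in $\mathbb R^{d-1}$ satisfies $\lambda\{\mathcal Mh>1\}\le C\int\Phi(h)\,d\lambda$ for $h\ge0$, where $\Phi(t)=t(\log(e+t))^{d-2}$.*

We also use Doob's upcrossing inequality: the expected number of upcrossings of $[u,u']$ by a nonnegative submartingale $Y$ is at most $\sup_tEY_t/(u'-u)$.

We first pass to dyadic boxes by the usual one-third trick. For $\tau\in\{0,1\}$ and $t\in\mathbb N_0$, partition $\mathbb R$ into the intervals $\tau+3\cdot2^{-t}[l,l+1)$, $l\in\mathbb Z$. Endpoints of the two partitions are at least $2^{-t}$ apart. Hence an open interval of length at most $2^{-t}$ lies in a member of one of them.

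Choosing $\tau$ for each coordinate gives $2^d$ grids. For a given grid, let $E_t^j$ average the $j$-th variable over the intervals of level $t$. These operators commute. For $i\in\mathbb N_0^d$ put $E_i=\prod_jE^j_{i_j}$ and $|i|=\sum_ji_j$. Each box in (2.1) lies in a grid box with $|i|=(\kappa-d)^+$, so

$$M_\kappa h\le6^d\max_{\text{grids}}\ \max_{|i|=(\kappa-d)^+}E_ih.\tag{4.1}$$

To handle shifts of $\kappa$, note that a distribution $\pi$ on $\mathbb N_0$ with nonincreasing weights satisfies

$$\pi\{\kappa:[\kappa-s,\kappa]\cap S\ne\emptyset\}\le(s+1)\pi(S),\qquad S\subset\mathbb N_0.\tag{4.2}$$

Fix a grid and a cube $Q$ of its coarsest partition. Let $\mathbb P$ be normalized Lebesgue measure on $Q$, and let $\|\cdot\|$ be the norm of $L^1(\mathbb P)$. Then $E_t^j$ is the conditional expectation given the level $t$ interval of $x_j$ and all the other variables. We call these $\sigma$-fields the $j$-th filtration.

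**LEMMA 4.1.** *For $h\ge0$, $u>0$ and $w,Z\in\mathbb N$,*

$$\sum_{\kappa<Z}\mathbb P\Bigl(\max_{|z|=\kappa}E_{wz}h>u\Bigr)\le248\,Z^{d-1}\|h\|/u.$$

**PROOF.** The argument is in the spirit of the forward-backward martingale decomposition of Lyons and Zheng (1988). Take $u=1$, and first let $d=2$.

The array $Y_{s,t}=1\wedge E_{(ws,wt)}h$ is a supermartingale in $s$ for the first filtration and in $t$ for the second. Write its Doob decompositions as

$$Y_{s+1,t}-Y_{s,t}=\xi_{s,t}-\alpha_{s,t},\qquad Y_{s,t+1}-Y_{s,t}=\xi'_{s,t}-\alpha'_{s,t},$$

with martingale differences $\xi,\xi'$ and predictable $\alpha,\alpha'\ge0$. We have

$$\|\xi_{s,t}\|_2^2=\|Y_{s+1,t}\|_2^2-\|Y_{s,t}-\alpha_{s,t}\|_2^2\le\|Y_{s+1,t}\|_2^2-\|Y_{s,t}\|_2^2+2\|\alpha_{s,t}\|.$$

Hence, for each $t$,

$$\sum_s\|\alpha_{s,t}\|\le\|h\|,\qquad\sum_s\|\xi_{s,t}\|_2^2\le3\|h\|.\tag{4.3}$$

The same bounds hold for $\alpha'$ and $\xi'$, summed over $t$ with $s$ fixed.

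Fix $\kappa$. The sums

$$A_l=\sum_{s<l}\xi_{s,\kappa-1-s},\qquad B_l=\sum_{t<l}\xi'_{\kappa-1-t,t},\qquad0\le l\le\kappa,$$

are martingales for the first and second filtration, respectively. Going from $(s,t+1)$ to $(s+1,t)$ through $(s,t)$ and adding the increments gives

$$Y_{l,\kappa-l}\le Y_{0,\kappa}+A_l-(B_\kappa-B_{\kappa-l})+\sum_{s+t=\kappa-1}\alpha'_{s,t}.$$

If the left side equals 1 for some $l$, then one of $Y_{0,\kappa}$, $\max_l|A_l|$, $2\max_l|B_l|$ and the last sum is at least $\frac14$. By the inequalities of Markov and Doob, this has probability at most

$$4\|h\|+\sum_{s+t=\kappa-1}\bigl(16\|\xi_{s,t}\|_2^2+64\|\xi'_{s,t}\|_2^2+4\|\alpha'_{s,t}\|\bigr).$$

Sum over $\kappa<Z$. Only $Z$ rows and $Z$ columns are involved, so (4.3) bounds the total by $248Z\|h\|$.

For $d\ge3$, apply this in the first two variables for each of the at most $Z^{d-2}$ values of $(z_3,\dots,z_d)$, and integrate over the other variables. $\square$

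**PROOF OF PROPOSITION 2.1.** Apply Lemma 4.1 with $w=1$ and $Z=K$, sum over the cubes and grids, and use (4.1) and (4.2). $\square$

For $d\ge3$ we need two more lemmas. Let $L\in\mathbb N$ and $0\le h\le2^L$. For a finite interval $I\subset\mathbb N_0$ put

$$S_I^jh=\max_{t\in I}E_t^jh,\qquad V_I^jh=\bigl(S_I^jh-2E^j_{\min I}h-4^{-L}\bigr)^+.$$

Both functions are again at most $2^L$.

**LEMMA 4.2.** *For any family of disjoint intervals,*

$$\sum_I\|V_I^jh\|\le5L\|h\|.\tag{4.4}$$

*If the family has at most $L$ members, then*

$$\sum_I\bigl(\|S_I^jh\|+4^{-L}\bigr)\le7L\bigl(\|h\|+4^{-L}\bigr).\tag{4.5}$$

**PROOF.** The value $V_I^jh$ is at most the length of the set of $u\in[4^{-L},2^L]$ for which $E^j_{\min I}h\le u/2$ and $S_I^jh>u$. For each such $u$ the martingale $E_t^jh$ upcrosses $[u/2,u]$ within $I$. So the left side of (4.4) is at most

$$\int_{4^{-L}}^{2^L}\frac{2\|h\|}u\,du\le5L\|h\|.$$

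Now (4.5) follows from $\|S_I^jh\|\le2\|h\|+\|V_I^jh\|+4^{-L}$. $\square$

Let $K=wZ$ with $w,Z\in\mathbb N$ and $Z\le L$. For $0\le z<Z$ put $I_z=[wz,w(z+1))\cap\mathbb N_0$, and write $S_z^j,V_z^j$ for the corresponding operators. Define

$$\Delta=\sum_{j=1}^d\sum_{z=1}^{Z-1}\|V_z^jh\|,\qquad O_\kappa h=\max\{E_ih:|i|=\kappa,\ i_j\ge w\text{ for at least two }j\},$$

where $\max\emptyset=0$. The first interval is not counted in $\Delta$. Let $\varepsilon\ge\|h\|+2^{-L}$. Then

$$\sum_{z\ge1}\|S_z^jh\|\le2Z\varepsilon+\Delta.\tag{4.6}$$

**LEMMA 4.3.** *For $d\ge3$ and $u>0$,*

$$\frac1K\sum_{\kappa<K}\mathbb P(O_\kappa h>u)\le\frac{CL^{d-3}}{uZ}\,(Z^2\varepsilon+L\Delta).$$

**PROOF.** To an index $i$ with $|i|=\kappa<K$ attach $z$, where $z_j=\lfloor i_j/w\rfloor$. Then $|z|<Z$, and each value of $|z|$ is attached to at most $dw$ values of $\kappa$. Put

$$\Gamma_z=\Bigl\{E_{wz}h\le u/2,\ \max_{i\in I_{z_1}\times\dots\times I_{z_d}}E_ih>u\Bigr\}.$$

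By Lemma 4.1, the average to be estimated is at most

$$\frac dZ\Bigl(496Z^{d-1}\varepsilon/u+\sum_z\mathbb P(\Gamma_z)\Bigr),\tag{4.7}$$

where $z$ ranges over the indices in $\{0,\dots,Z-1\}^d$ with at least two nonzero coordinates. By symmetry it suffices to consider $z_1,z_2\ge1$.

Starting from the corner $wz$, let the coordinates $i_1,\dots,i_d$ range over their intervals, one more coordinate at a time. Put $u_j=u/2+ju/(2d)$. On $\Gamma_z$ there is a step $j$ at which the maximum passes from at most $u_{j-1}$ to more than $u_j$.

Fix $j$ and all $z_l$ with $l\ne j$. This event is an upcrossing, within $I_{z_j}$, by the submartingale

$$t\mapsto\max\{E_ih:\ i_l\in I_{z_l}\ (l<j),\ i_j=t,\ i_l=wz_l\ (l>j)\}.$$

Its mean is at most $\|S^{j-1}_{z_{j-1}}\cdots S^1_{z_1}h\|$. The upcrossing inequality therefore gives

$$\sum_{z:\,z_1,z_2\ge1}\mathbb P(\Gamma_z)\le\frac{2d}u\sum_{j=1}^dZ^{d-j}\sum_{z_1,\dots,z_{j-1}}\|S^{j-1}_{z_{j-1}}\cdots S^1_{z_1}h\|,\tag{4.8}$$

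with $z_1,z_2\ge1$ on the right as well.

We show that each term of the sum over $j$ is at most $CL^{d-3}(Z^2\varepsilon+L\Delta)$. For $j=1,2$ this follows from $Z\le L$ and (4.6). For $j\ge3$, use

$$S^2_{z_2}S^1_{z_1}h\le2E^1_{wz_1}S^2_{z_2}h+S^2_{z_2}V^1_{z_1}h+4^{-L}.$$

Apply (4.6) to the first term and (4.5) to the second. Since $L4^{-L}\le\varepsilon$, we obtain

$$\begin{aligned}\sum_{z_1,z_2\ge1}\bigl(\|S^2_{z_2}S^1_{z_1}h\|+4^{-L}\bigr)&\le2Z(2Z\varepsilon+\Delta)+7L(\Delta+Z4^{-L})+2Z^24^{-L}\\&\le C(Z^2\varepsilon+L\Delta).\end{aligned}$$

By (4.5), each of the remaining $j-3$ operators costs a factor $7L$, and $Z^{d-j}L^{j-3}\le L^{d-3}$. Substitution in (4.8) and (4.7) completes the proof. $\square$

For $m\in\mathbb N$, choose $q$ uniformly from $\{2^m+1,\dots,2^{m+1}\}$, put $K=2^q$, and choose $\kappa$ uniformly from $\{0,\dots,K-1\}$. Let $\pi_m$ be the law of $\kappa$. Its weights are nonincreasing. Write $f^{[H]}=f1_{\{f>H\}}$.

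**PROPOSITION 4.1.** *Under (A.1) there is an infinite set $\mathcal I\subset\mathbb N$ such that, for every bounded Borel set $\Omega$ and every $u>0$,*

$$\lim_{H\to\infty}\ \sup_{m\in\mathcal I}\ (\pi_m\otimes\lambda)\{(\kappa,x):x\in\Omega,\ M_\kappa f^{[H]}(x)>u\}=0.$$

**PROOF.** For $d=2$ use Proposition 2.1. Let $d\ge3$. For $p\ge1$ put

$$f_p=f1_{\{2^{2^{p-1}}<f\le2^{2^p}\}},\qquad\varepsilon_p=\int f_p\,d\lambda+2^{-2^p},\qquad\beta_p=2^{p(d-2)}\varepsilon_p.$$

By (A.1), $\sum_p\beta_p<\infty$. Hence the numbers

$$y_m=\sum_{p\le2^{m+1}}\beta_p\,(p2^{-m-1})^{1/2}$$

are summable. Choose $\mathcal I$ such that $(m+1)y_m\to0$ along $\mathcal I$.

By (4.1) and (4.2) it suffices to treat one grid and one cube $Q$. Let $\Pi$ be the joint law of $(q,\kappa)$ and an independent uniform point of $Q$. For fixed $m$, the probability in (4.9) decreases to 0 as $H\to\infty$, by Lemma 4.1. So it is enough to prove, for $0<u<1$, that

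$$\lim_{H\to\infty}\limsup_{m\in\mathcal I}\ \Pi\Bigl(\max_{|i|=\kappa}E_if^{[H]}>3u\Bigr)=0.\tag{4.9}$$

*Choice of the partitions.* Take $H=2^{2^{p_0-1}}$ with $p_0\ge2$. For $p_0\le p\le q$ we use the notation of Lemma 4.3 with $h=f_p$, $L=2^p$ and $\varepsilon=\varepsilon_p$. Put $\delta=p2^{-m-1}$. Let $Z$ be the least power of 2 not below $L\max(2^{-p/2},\delta^{1/2})$, and let $w=w_p=K/Z$. Then $Z\le L$, and $Z$ does not depend on $q$. Quantities belonging to $p>q$ are taken to be zero.

The intervals counted in $\Delta$ lie in $[2^{q-p},2^q)$. These ranges are disjoint when $q$ runs through a residue class modulo $p$. By (4.4), the mean $\bar\Delta$ of $\Delta$ over $q$ therefore satisfies

$$\bar\Delta\le2^{-m}\,5dpL\varepsilon_p\le10dZ^2\varepsilon_p/L.\tag{4.10}$$

*Decomposition.* Put $G_p^j=\max\{E_t^jf_p:(\kappa-dw_p)^+\le t\le\kappa\}$. Let $|i|=\kappa$, and let $i_j$ be a largest coordinate of $i$. For each $p$, either two coordinates of $i$ are at least $w_p$, or $i_j\ge\kappa-dw_p$. Hence

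$$E_if^{[H]}\le E_if^{[2^K]}+\sum_{p\ge p_0}O_\kappa f_p+\mathcal M^{(j)}\Bigl(\sum_{p\ge p_0}G_p^j\Bigr).\tag{4.11}$$

Here $\mathcal M^{(j)}$ is the operator of Fact 4.2 in the variables other than $x_j$, and functions are extended by zero outside $Q$. We estimate the three terms in turn.

*First term.* Given $q$, Lemma 4.1 bounds the probability that its maximum over $i$ exceeds $u$ by $248K^{d-2}\|f^{[2^K]}\|/u$. By (A.1) this tends to 0 as $m\to\infty$.

*Second term.* Lemma 4.3 and (4.10) give, for all $t>0$,

$$\Pi(O_\kappa f_p>t)\le C\beta_p(2^{-p/2}+\delta^{1/2})/t.$$

We add these weak-type bounds by truncation, as in Stein and Weiss (1969). Integrating over $p^{-2}\le t\le1$ bounds the mean of $1\wedge O_\kappa f_p$ by $p^{-2}+C\beta_p(2^{-p/2}+\delta^{1/2})\log p$. Since $\log p\le m+1$,

$$\Pi\Bigl(\sum_{p\ge p_0}O_\kappa f_p>u\Bigr)\le\frac Cu\Bigl(\sum_{p\ge p_0}(p^{-2}+\beta_p)+(m+1)y_m\Bigr).$$

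*Third term.* Discard the event $\kappa<(d+1)K2^{-p_0/2}$, whose probability is at most $(d+1)2^{-p_0/2}+o(1)$. On its complement, $[\kappa-dw_p,\kappa]$ meets only intervals $I_z$ with $z\ge1$. Each of these is met for at most $(d+1)w_p$ values of $\kappa$. By (4.6) and (4.10), the integral of $G_p^j$ over the complement is at most

$$\frac{d+1}Z(2Z\varepsilon_p+\bar\Delta)\le C\varepsilon_p.$$

The partial sum of the $G^j_{p'}$ over $p'\le p$ is at most $2^{2^p+1}$. Telescoping therefore gives

$$\Phi\Bigl(u^{-1}\sum_{p\ge p_0}G_p^j\Bigr)\le C_u\sum_{p\ge p_0}2^{p(d-2)}G_p^j.$$

By Fact 4.2, the probability that the third term exceeds $u$ for some $j$ is at most $C_u\sum_{p\ge p_0}\beta_p+C2^{-p_0/2}+o(1)$.

Letting $m\to\infty$ in $\mathcal I$ and then $p_0\to\infty$ proves (4.9). $\square$

**PROOF OF THEOREM 2.1.** It suffices to consider $x$ in a bounded set $\Omega$. By Proposition 4.1 and (4.2) there are integers $H_j\uparrow\infty$ such that the sets

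$$\mathcal B_j=\{(\kappa,x):x\in\Omega,\ M_{\kappa-s}f^{[H_j]}(x)>1/j\text{ for some }0\le s\le j\wedge\kappa\}$$

satisfy $(\pi_m\otimes\lambda)(\mathcal B_j)\le C4^{-j}$ for all $m\in\mathcal I$. If $d=2$, add to $\mathcal B_j$ the pairs for which $M_{\kappa-s}f(x)>4^j(1+s)^2$ for some $0\le s\le\kappa$. By Proposition 2.1 the bound persists.

The functions

$$\phi_m(x)=\sum_j2^j\pi_m\{\kappa:(\kappa,x)\in\mathcal B_j\},\qquad m\in\mathcal I,$$

have bounded integrals. By Fatou's lemma, $\phi(x):=\liminf_{m\in\mathcal I}\phi_m(x)$ is finite almost everywhere. Put

$$\mathcal K=\{\kappa:(\kappa,x)\notin\mathcal B_j\text{ for all }j\ge j_0\}.$$

Each $\pi_m$ is a mixture of uniform distributions on initial segments of length greater than $2^{2^m}$. So the complement of $\mathcal K$ has lower density at most $2^{-j_0}\phi(x)$, which is less than $\gamma$ for large $j_0$. For $d=2$, (2.4) holds by construction.

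We may assume that Fact 4.1 holds at $x$ for all the functions $f-f^{[H]}$, $H\in\mathbb N$. Put $R_n=x+a_n(-T,T)^d$. Along the subsequence, $\lambda(R_n)\le2^{s-\kappa_n}$ for a fixed $s\in\mathbb N$. Let $j\ge j_0\vee s$ be such that $H_j\ge f(x)$. Then

$$\begin{aligned}r_n\int_{R_n}|f-f(x)|\,d\lambda&\le r_n\int_{R_n}|f-f^{[H_j]}-f(x)|\,d\lambda+2^{s+1}M_{\kappa_n-s}f^{[H_j]}(x)\\&\le o(1)+2^{s+1}/j.\end{aligned}$$

Letting $j\to\infty$ gives (2.3). $\square$

**PROOF OF THEOREM 2.2.** Take $x$ as in the preceding proof, with $f(x)>0$, and suppose that $\mu_n\to\mu$ vaguely. By Fact 4.1,

$$\mu_n((-1,1)^d)\ge2^dc_n(f(x)+o(1)),$$

so $c_n$ is bounded. By (A.2) and $r_n\to\infty$, the set $\{\kappa_n:n\ge1\}$ has bounded gaps, and hence positive lower density. For small $\gamma$ it therefore meets $\mathcal K$ in an infinite set. Along a subsequence we thus have $\kappa_n\in\mathcal K$ and $c_n\to c$. Now (2.3) gives $\mu=cf(x)\lambda$. $\square$

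**PROOF OF THEOREM 3.1.** Put $D=d-1$ in case (i) and $D=d$ in case (ii). We construct a random density on the torus $[0,1)^D$. As in Bohr's construction behind the example of Saks (1935), the same mass serves boxes of many shapes. Randomization will produce prescribed patterns inside these boxes.

*Clusters.* Fix a stage $j\ge1$ and a large integer $L$, and put

$$b=2j+1,\qquad B=b+1,\qquad\eta_j=2^{-bD}/j,\qquad\theta=\theta_{j,L}=2^{j-BL}.$$

Split the binary expansion of each coordinate into blocks of $B$ digits, and call the last digit of a block its *marker*.

A *cluster* is constructed as follows. Choose independently $2^{bL}$ dyadic cubes of side $2^{-B(L+1)}$, with all markers zero and all other digits fair and independent. Spread mass $\theta$ uniformly over each cube. Then translate the whole configuration by an independent uniform vector $\tau$. A cluster has mass $2^{j-L}$.

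Given $x$, the point $\xi=x-\tau$ is uniform. Let $s_i$ be the number of initial zero markers of $\xi_i$. Call the elements of $\Sigma_L=\{s\in\mathbb N^D:|s|=L\}$ *shapes*. There are $\binom{L-1}{D-1}$ of them, and each occurs with probability $2^{-L-D}$.

Suppose that $s\in\Sigma_L$. Let $R$ be the box of points whose $i$-th coordinate shares its first $s_i$ blocks with $\xi_i$, for every $i$. The next $b$ digits of the coordinates divide $R$ into $2^{bD}$ cells. With conditional probability $2^{-bD}$, the point $\xi$ lies in the *central cell*, whose lower corner is the center of $R$.

Each chosen cube falls in a given cell with probability $2^{-bL-bD}$. As $L\to\infty$, the cell counts therefore converge in law to independent Poisson variables with mean $2^{-bD}$.

Let $\mathcal W_j$ be the finite set of *patterns*, that is, integer arrays $w=(w_c)$ indexed by the cells, with $0\le w_c\le j2^B/\eta_j$. Say that the cluster *shows $w$ at $x$ with shape $s$* if $s$ occurs, $\xi$ lies in the central cell, and the counts equal $w$.

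We conclude that there is $\sigma_j\in(0,1]$ with the following property. For large $L$, any $w\in\mathcal W_j$ and any set containing at least half of the shapes, the cluster shows $w$ at $x$ with a shape in that set with probability at least

$$\sigma_jL^{D-1}2^{-L}.\tag{4.12}$$

*The density.* Let $F_{j,L}$ be the density of the sum of $J=\lceil A2^LL^{1-D}\rceil$ independent clusters. These sums are taken independent for different $(j,L)$. The parameters are as follows.

- In case (i) we use only $L=L_j$, with $A=\sigma_j^{-1}\log(2^{j+1}\#\mathcal W_j)$.
- In case (ii) we use all $L\ge L_j$, with $A=2\sigma_j^{-1}\log L$.

For large $L$, the mass $m_{j,L}$ of $F_{j,L}$ is at most $2^{j+1}AL^{1-D}$. Moreover $F_{j,L}\le m_{j,L}H_{j,L}$, where $H_{j,L}=2^{DB(L+1)}$. Since $d\ge3$, the assumptions on $\omega$ allow us to choose $L_j>D$ so large that, with sums over the values of $L$ in use,

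$$\sum_Lm_{j,L}\bigl(1+\omega(2H_{j,L})\bigr)\le2^{-j},\tag{4.13}$$

$$\sum_L\bigl(\#\mathcal W_j\,e^{-\sigma_jA}+2^{D+3}A^2L^{1-D}\bigr)\le2^{-j}.\tag{4.14}$$

Let $g$ be the sum of all the $F_{j,L}$ and of the nonnegative constant that makes the total mass 1.

List these summands as $F_1,F_2,\dots$ in order of nondecreasing $H$, with $H=1$ for the constant. Then $F_1+\dots+F_l\le H_l$, and so

$$g\,\omega(g)\le2\int_0^g\omega(2t)\,dt\le2\sum_lF_l\,\omega(2H_l).$$

By (4.13), $g\omega(g)$ is integrable for every realization.

*Every pattern is seen.* Let $x$ be uniform and independent of the clusters. Put

$$U_s(x)=x+\prod_i[-2^{-Bs_i},2^{-Bs_i}].$$

This box has volume $2^{D-j}\theta$, and it contains $\tau+R$ when the shape is $s$. Call $s\in\Sigma_L$ *quiet* if $\int_{U_s(x)}(g-F_{j,L})\,d\lambda\le\theta/2$.

Start a Pólya urn with one ball of each of $D$ colours, and let $s(L)$ be its composition when it holds $L$ balls. Then $s(L)$ is coordinatewise nondecreasing and uniform on $\Sigma_L$. Along a fixed path of the urn the boxes $U_{s(L)}(0)$ are nested. By the Vitali covering argument, the set of $x$ for which $\int_{U_{s(L)}(x)}g\,d\lambda>\theta_{j,L}/2$ for some $L$ has measure at most $3^D2^{D+1-j}$.

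Average over the path and apply Markov's inequality. Outside an event of probability at most $4\cdot6^D2^{-j}$, at least half of the shapes are quiet for every $L$ in stage $j$.

Fix $L$. Condition on $x$ and $g-F_{j,L}$, and suppose that at least half of the shapes are quiet. By (4.12), the probability that some pattern is shown with a quiet shape by none of the $J$ clusters is at most $\#\mathcal W_j\,e^{-\sigma_jA}$.

We must also control the other clusters of $F_{j,L}$. Given $x$ and one cluster with $s\in\Sigma_L$, the others put expected mass at most $J2^{D-L}\theta$ in $U_s(x)$. So the probability that this mass exceeds $\theta/2$, for some cluster with $s\in\Sigma_L$, is at most

$$J\,L^{D-1}2^{-L}\cdot J2^{D+1-L}\le2^{D+3}A^2L^{1-D}.$$

By (4.14), the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization of $g$ such that almost every $x$ has the following property. For all large $j$, all $L$ in stage $j$ and all $w\in\mathcal W_j$, there is a box with sides $2^{-Bs_i}$ that has $x$ in its central cell and satisfies

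$$\sum_{\text{cells }c}\Bigl|\int_cg\,d\lambda-\theta w_c\Bigr|\le\theta.\tag{4.15}$$

The sides are at most $2^{-2j-2}$. For $x\in(0,1)^D$ and large $j$, the box therefore lies inside the cube. We now regard $g$ as the density of a law $P_g$ on $\mathbb R^D$.

*The bandwidths.* Let $\mu$ be a Radon measure on $\mathbb R^D$. Suppose that

$$2^{-B}\eta_j\le r\theta_{j,L}\le\eta_j.\tag{4.16}$$

Let $Q_c$ be the $2^{bD}$ cubes of side $2^{-j}$ that tile $[-2^j,2^j)^D$, and take

$$w_c=\lfloor(\mu(Q_c)\wedge j)/(r\theta)\rfloor.$$

This is a pattern. Choose a box satisfying (4.15), and put $a_i=2^{-Bs_i-j-1}$. The map $y\mapsto(y-x)/a$ sends its cells to the cubes $Q_c-\zeta$, for one vector $\zeta\in[0,2^{-j})^D$. Hence $\tilde\mu=rP_g(x+a\,\cdot)$ satisfies

$$\sum_c\bigl|\tilde\mu(Q_c-\zeta)-\mu(Q_c)\wedge j\bigr|\le(2^{bD}+1)\eta_j\le2/j.$$

On any bounded set the truncation at $j$ is eventually inactive. As $j\to\infty$ we therefore have $a\to0$ and $\tilde\mu\to\mu$ vaguely, however $L$ and $r$ are chosen subject to (4.16).

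In case (ii), for each fixed $j$, every sufficiently large $r$ satisfies (4.16) for some $L\ge L_j$. Take $f=g$ and $r=r_n$, and let $j=j(n)$ tend to infinity slowly enough. This proves (ii).

In case (i), take $f(y',y_d)=g(y')1_{[0,1]}(y_d)$ and $\rho_j=\eta_j/\theta_{j,L_j}$. We have found $a^{(j)}\to0$ in $\mathbb R^{d-1}$ such that $\rho_jP_g(x'+a^{(j)}\,\cdot)\to\mu$ vaguely. Let $j(n)\to\infty$ so slowly that $\rho_{j(n)}/r_n\to0$, and put

$$a_n=\bigl(a^{(j(n))},\ \rho_{j(n)}/r_n\bigr).$$

For $0<x_d<1$, the measures $\mu_n$ then converge vaguely to the product of $\mu$ with Lebesgue measure on $\mathbb R$. This proves (i). $\square$
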